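\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}

\title{The price of gain margin in inverse optimal $L_2$ gain assignment for homogeneous systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much $L_2$ performance a prescribed gain margin can cost under continuous static state feedback. The plants are the single-input, homogeneously stabilizable systems of Lu, Lyu and Yu, whose output includes the control. We show that requiring the margin $(1/\beta,\infty)$, $\beta\geq2$, multiplies the infimal $L_2$ gain of homogeneous controllers by at most $\beta/(2\sqrt{\beta-1})$, and that inverse optimal controllers with constant weights suffice. This factor is best possible. For each $\varepsilon>0$, a single three-state plant with constant input vectors comes within a factor $1-\varepsilon$ of it for all $\beta\geq2$, even if non-homogeneous controllers are allowed. The loss stays bounded in $\beta$ for planar plants with a nonzero constant control vector. For linear plants of order $n$ under linear static feedback, every finite $\beta$ costs at most a factor $2n+1$, and linear growth in $n$ does occur.
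\end{abstract}

\section{Introduction}

A main reason to prefer an optimal regulator is its tolerance of errors in the actuator gain. A regulator that is optimal for a quadratic control penalty remains stabilizing when it is multiplied by any constant in $(1/2,\infty)$. This is classical for linear systems \cite{Kalman,SA} and for nonlinear ones \cite{Glad,SJK}. Inverse optimal design obtains such margins from a Lyapunov function, and Krstic and Li \cite{KL} extended it to input-to-state stabilization.

Homogeneity makes it possible to add quantitative guarantees. Hong \cite{Hong} derived finite $L_2$ gain from homogeneous stabilizability, and Nakamura et al.\ \cite{Nak} designed homogeneous inverse optimal controllers with adjustable margins. Recently, Lu, Lyu and Yu \cite{LLY} put an output penalty into the cost of \cite{KL} and obtained both properties from one controller. Their controller has a parameter $\beta\geq2$. Its gain margin is $(1/\beta,\infty)$ \cite[Remark 4]{LLY}, and their bound on its $L_2$ gain is proportional to $\sqrt\beta$ \cite[proof of Theorem 1(iii)]{LLY}.

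Read together, these two statements suggest that a larger margin must be paid for with a larger $L_2$ gain. However, the second is only an upper estimate for one family of controllers, and in simple linear examples the true gain decreases as the margin grows. We therefore ask whether the trade-off is real, and how large it can be when the controller is chosen as well as possible. Neighboring problems have been studied: the largest margin of linear output feedback \cite{KT}, nominal against adversarial cost in linear-quadratic control \cite{Lee}, and the effect of gain scaling on $L_2$ estimates for homogeneous differentiators \cite{VMR}. We are not aware of an earlier answer to the present question.

Let $\gamma^*$ be the infimal $L_2$ gain over continuous homogeneous static stabilizers, and let $\gamma^*(\beta)$ be the infimum over those with margin $(1/\beta,\infty)$. For every homogeneously stabilizable plant in the class of \cite{LLY}, we prove
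\begin{equation}\label{eq:main}
\gamma^*(\beta)\leq\Phi(\beta)\,\gamma^*,\qquad \Phi(\beta)=\frac{\beta}{2\sqrt{\beta-1}},\qquad \beta\geq2,
\end{equation}
using inverse optimal controllers (see Theorem \ref{thm:upper}). Our main result is that $\Phi(\beta)$ cannot be lowered for any $\beta$. We construct three-state plants in which a small disturbance drives every controller with the required margin around a hysteresis loop (see Theorem \ref{thm:sharp}). Thus the order $\sqrt\beta$ in \cite{LLY} is unavoidable for continuous static feedback. We then give two classes with a bounded price. The first consists of plants whose control enters through an integrator added to a homogeneously stabilizable system. It contains the planar plants with a nonzero constant control vector (see Theorem \ref{thm:bounded}). The second consists of single-input linear plants under linear static feedback, for which the worst price is of the exact order $n$ and at most $2n+1$ (see Theorem \ref{thm:linear}).

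\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_{2,T}$ for the norm of $L_2[0,T]$, and $\|\cdot\|_\infty$ for the $H_\infty$ norm of a transfer matrix. The Lie derivative of $V$ along $F$ is $L_FV$, and $s_+=\max\{s,0\}$. Inequalities between symmetric matrices refer to the semidefinite order. The letters $c$, $c'$ and $N$ denote positive constants that may change from one argument to the next.

\section{Preliminaries}

\subsection{Homogeneous properties}

Fix weights $r_1,\dots,r_n>0$. Let $r_0=\min_ir_i$ and $\Delta_\varepsilon x=(\varepsilon^{r_1}x_1,\dots,\varepsilon^{r_n}x_n)$. A function $V$ has degree $l$ if $V(\Delta_\varepsilon x)=\varepsilon^lV(x)$ for all $\varepsilon>0$. A vector field $F$ has degree $k$ if $F(\Delta_\varepsilon x)=\varepsilon^k\Delta_\varepsilon F(x)$. We use the homogeneous norm $\Gamma$ defined by $|\Delta_{1/\Gamma(x)}x|=1$. It has degree one and is smooth off the origin. A function of positive degree that is continuous off the origin is always extended continuously by zero.

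\begin{lemma}[\cite{Rosier}]\label{lem:rosier}\rm
Let $F$ be a continuous homogeneous vector field for which the origin is asymptotically stable, and let $l>0$. There is a positive definite function $U$ of degree $l$, smooth off the origin, with $L_FU<0$ for $x\neq0$. If $l>\max_ir_i$, then $U\in C^1(\R^n)$.
\end{lemma}

The next lemma is the standard domination property; see, for example, \cite[Lemma 1]{VMR}.

\begin{lemma}\label{lem:dom}\rm
Let $a$ and $b\geq0$ be continuous on $\R^n\setminus\{0\}$ and of the same degree $l>0$. Suppose that $a<0$ wherever $b=0$. Then there is $c>0$ such that $a-Nb\leq-c\Gamma^l$ for all large $N$.
\end{lemma}

\subsection{Stability, gain and margin concepts}

As in \cite{LLY}, the plant is
\begin{equation}\label{eq:sys}
\dot x=f(x)+G_1(x)u+G_2(x)w,\qquad y=h(x)+du,
\end{equation}
with state $x\in\R^n$, scalar control $u$, vector disturbance $w$ and continuous data. The field $f$ has degree $k>-r_0$. The field $G_1$ and the columns of $G_2$ have degree $-r_0$, and $h$ has degree $k+r_0$. The constant vector $d\neq0$ satisfies $h^Td=0$. We rescale $u$ so that $|d|=1$, and write
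\[
|y|^2=|h(x)|^2+u^2,\qquad m=k+r_0>0,\qquad \nu=k+2r_0>0 .
\]
The substitution $(x,u,w)(t)\mapsto(\Delta_\varepsilon x,\varepsilon^mu,\varepsilon^mw)(\varepsilon^kt)$ maps solutions to solutions. It multiplies $\int|y|^2dt$, $\int|w|^2dt$ and $\int\Gamma^{2m}dt$ by $\varepsilon^\nu$.

\begin{definition}\rm
A \emph{controller} is a continuous function $\alpha:\R^n\to\R$ with $\alpha(0)=0$. It is \emph{homogeneous} if it has degree $m$, and \emph{stabilizing} if the origin of $\dot x=f+G_1\alpha$ is globally asymptotically stable. It has \emph{gain margin} $(1/\beta,\infty)$ if $\lambda\alpha$ is stabilizing for every constant $\lambda>1/\beta$. The plant is \emph{homogeneously stabilizable} if it has a homogeneous stabilizing controller.
\end{definition}

\begin{definition}\rm
The \emph{$L_2$ gain} $g(\alpha)$ is the infimum of the numbers $\gamma\geq0$ for which there is a locally bounded function $c_0$ with
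\[
\|y\|_{2,T}\leq\gamma\|w\|_{2,T}+c_0(x(0))
\]
for every solution of \eqref{eq:sys}, $u=\alpha(x)$, on every interval $[0,T]$.
\end{definition}

Let $V\geq0$ have degree $\nu$ and be $C^1$ off the origin. Its Lie derivatives along $f$, $G_1$ and $G_2$ have positive degree, so $\dot V=L_fV+L_{G_1}Vu+L_{G_2}Vw$ is defined everywhere and vanishes at $x=0$. Summing over the components of $\{t:x(t)\neq0\}$ gives $V(x(T))-V(x(0))=\int_0^T\dot V\,dt$, even for solutions that meet the origin. In particular,
\begin{equation}\label{eq:diss}
\dot V\leq\gamma^2|w|^2-|y|^2\ \text{ for }u=\alpha(x)\quad\Longrightarrow\quad g(\alpha)\leq\gamma .
\end{equation}
If $\alpha$ is homogeneous and stabilizing, Lemma \ref{lem:rosier} and Young's inequality give a positive definite $U$ of degree $\nu$ with
\begin{equation}\label{eq:U}
\dot U\leq-c\Gamma^{2m}+c'|w|^2 .
\end{equation}
Hence $g(\alpha)<\infty$, as in \cite{Hong,LLY}.

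\subsection{Linear systems}

The following classical facts are needed only for Theorem \ref{thm:linear}.

\begin{lemma}[\cite{ZDG,Glover}]\label{lem:lin}\rm
Let $A$ be an $n\times n$ matrix.
\begin{itemize}
\item[(i)] $A$ is Hurwitz and $\|C(sI-A)^{-1}G\|_\infty<\gamma$ if and only if $AQ+QA^T+QC^TCQ+\gamma^{-2}GG^T<0$ for some $Q>0$.
\item[(ii)] If $(A,B)$ is stabilizable and $(C,A)$ is detectable, there is $Y\geq0$ such that $AY+YA^T+BB^T-YC^TCY=0$ and $A-YC^TC$ is Hurwitz.
\item[(iii)] If $A$ is Hurwitz, then $\|C(sI-A)^{-1}G\|_\infty$ is at most twice the sum of the Hankel singular values. These are the square roots of the $n$ eigenvalues of the product of the controllability and observability Gramians.
\end{itemize}
\end{lemma}

\section{Gain assignment with a prescribed gain margin}

\subsection{Problem formulation}

\begin{definition}\rm
For a homogeneously stabilizable plant \eqref{eq:sys}, let $\gamma^*$ be the infimum of $g(\alpha)$ over homogeneous stabilizing controllers. For $\beta>1$, let $\gamma^*(\beta)$ be the infimum over homogeneous controllers with gain margin $(1/\beta,\infty)$. When $\gamma^*>0$, the ratio $\gamma^*(\beta)/\gamma^*\geq1$ is the \emph{price} of this margin.
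\end{definition}

The problem is to find the largest possible price. Two scalar examples point in opposite directions.

\begin{example}\rm
Let $\dot x=x+u+w$ and $y=(x,u)$. For $\beta>1$, the controller $u=-\beta x$ has margin $(1/\beta,\infty)$ and gain $\sqrt{1+\beta^2}/(\beta-1)$. The gain improves as the margin grows, because a strong controller keeps the state close to the point where $u=0$.
\end{example}

\begin{example}\label{ex:climb}\rm
Suppose that a feedback must move the state of $\dot v=-1+u$ from $0$ to $1$. The energy spent is $\int_0^1u^2/(u-1)\,dv$. Its least value is $4$, at $u=2$. If the transfer must also succeed with $\lambda u$ in place of $u$ for all $\lambda>1/\beta$, then $u\geq\beta$ along the way. For $\beta\geq2$, the least energy becomes $\beta^2/(\beta-1)=4\Phi(\beta)^2$.
\end{example}

A single transfer does not affect the $L_2$ gain, since its energy is absorbed by $c_0$. The issue is whether a disturbance can force such transfers repeatedly, however strong the controller is.

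\subsection{Main results}

Call $V$ a \emph{strict solution at level} $\gamma>0$ if it is positive definite, has degree $\nu$, is $C^1$ off the origin, and satisfies the Hamilton--Jacobi--Isaacs inequality
\begin{equation}\label{eq:HJI}
L_fV+|h|^2-\frac14(L_{G_1}V)^2+\frac1{4\gamma^2}|L_{G_2}V|^2<0,\qquad x\neq0 .
\end{equation}
We first show that strict solutions exist at every level above $\gamma^*$. Rosier and Sontag \cite{RS} proved, for locally Lipschitz input-affine systems, that a continuous storage function can be smoothed with an arbitrarily small loss of gain. We need a homogeneous version that starts from the gain itself and allows merely continuous data. Its proof uses the available storage of Willems \cite{Willems}, and a change of time like the one in \cite{RS}.

\begin{lemma}\label{lem:converse}\rm
If \eqref{eq:sys} is homogeneously stabilizable, then it has a strict solution at every level $\gamma>\gamma^*$.
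\end{lemma}

\noindent\textbf{Proof.}
Take a homogeneous stabilizing $\alpha$ with $g(\alpha)<\gamma$. Put $F=f+G_1\alpha$ and $q=|h|^2+\alpha^2$. By an \emph{arc} we mean a solution on a compact time interval that avoids the origin. The definition of $g(\alpha)$, Young's inequality and \eqref{eq:U} give constants $c_1>0$ and $0<2\eta<\min\{1,\gamma^2\}$ such that
\begin{equation}\label{eq:A}
\int\Big(q-\gamma^2|w|^2+2\eta(\Gamma^{2m}+|w|^2)\Big)dt\leq c_1
\end{equation}
for all arcs of $\dot x=F+G_2w$ with $\Gamma(x(0))=1$.

\emph{Step 1: Add a small disturbance in every direction.}
For $0<\delta\leq1$, consider
\begin{equation}\label{eq:pert}
\dot x=F(x)+G_2(x)w+\delta D(x)\omega,\qquad D(x)=\operatorname{diag}\big(\Gamma(x)^{r_i-r_0}\big).
\end{equation}
This system has the same scaling symmetry, with $\omega$ scaled like $w$. Put $e=\Gamma^{2m}+|w|^2+|\omega|^2$. To each arc, assign its \emph{length} $\tau=\int e\,\Gamma^{-\nu}dt$, which is scale invariant, and the number
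\[
I=\int\big(q-\gamma^2|w|^2-|\omega|^2+2\eta e\big)dt .
\]
Homogeneity gives
\[
\Big|\frac{d}{dt}\ln\Gamma\Big|\leq c\,\Gamma^{-r_0}(\Gamma^m+|w|+|\omega|)\leq c'e\,\Gamma^{-\nu}.
\]
Thus $\ln\Gamma$ is Lipschitz with respect to length, uniformly in $\delta$.

Let $L=(c_1+1)/\eta$. We claim that, for small $\delta$,
\begin{equation}\label{eq:short}
I\leq(c_1+1)\Gamma(x(0))^\nu\quad\text{for all arcs of length at most }2L .
\end{equation}
Otherwise, after scaling, there are such arcs $x_j$ with $\delta_j\to0$, $\Gamma(x_j(0))=1$ and $I_j>c_1+1$. They stay in a fixed compact subset of $\R^n\setminus\{0\}$. Hence their durations $T_j$ and the $L_2$ norms of $w_j$ and $\omega_j$ are bounded. Extend $x_j$ by a constant and $w_j$ by zero beyond $T_j$. Along a subsequence, $T_j\to T$, $x_j\to x$ uniformly, and $w_j\to w$ weakly. The limit is an arc of $\dot x=F+G_2w$ on $[0,T]$. The coefficients of $|w|^2$ and $|\omega|^2$ in $I$ are negative. Weak lower semicontinuity and \eqref{eq:A} therefore give $\limsup I_j\leq c_1$, a contradiction. Fix $\delta$ so that \eqref{eq:short} holds.

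\emph{Step 2: Construct a Lipschitz storage function.}
Parametrize an arbitrary arc of \eqref{eq:pert} by length. In each complete window $[(j-1)L,jL]$, cut it at a point where $\Gamma$ is least. The resulting pieces have length at most $2L$. The values of $\Gamma^\nu$ at the cuts sum to at most $L^{-1}\int\Gamma^\nu d\tau=L^{-1}\int e\,dt$. Summing \eqref{eq:short} over the pieces yields $I\leq(c_1+1)\Gamma(x(0))^\nu+\eta\int e\,dt$. Therefore
\[
V_a(x)=\sup_{\text{arcs from }x}\int\big(q+\eta\Gamma^{2m}-\gamma^2|w|^2-|\omega|^2\big)dt
\]
is finite for $x\neq0$. It has degree $\nu$, and short arcs with zero inputs show that it is positive.

By concatenation, $V_a(x(0))-V_a(x(T))$ is at least the last integral taken over $[0,T]$. Since $D$ is invertible, nearby points can be joined in either direction at unit speed, with $w=0$ and locally bounded $\omega$. Hence $V_a$ is locally Lipschitz off the origin. At a point of differentiability, use short arcs with $\omega=0$ and constant $w$, and maximize over $w$. This gives
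\[
\mathcal H(x,\nabla V_a)\leq-\eta\Gamma^{2m}\ \text{ a.e.},\qquad
\mathcal H(x,\xi)=\xi^TF+q+\frac{|G_2^T\xi|^2}{4\gamma^2}.
\]

\emph{Step 3: Smooth it.}
Let $\varrho$ be a smooth probability density supported in the unit ball. For small $\varepsilon>0$, set
\[
V(x)=\int V_a\big(x+\varepsilon\Delta_{\Gamma(x)}\zeta\big)\varrho(\zeta)\,d\zeta .
\]
This function is positive definite and has degree $\nu$. A change of variables shows that it is smooth off the origin. Uniformly on the unit sphere,
\[
\nabla V(x)=\int\nabla V_a(x+\varepsilon\zeta)\varrho(\zeta)\,d\zeta+O(\varepsilon).
\]
The function $\mathcal H$ is continuous, and convex in $\xi$. By Jensen's inequality, $\mathcal H(x,\nabla V)<0$ on the sphere for small $\varepsilon$, and hence for all $x\neq0$. Since $L_{G_1}V\alpha+\alpha^2\geq-\frac14(L_{G_1}V)^2$, this implies \eqref{eq:HJI}.
\hfill$\blacksquare$

\medskip
The cost functional of \cite{LLY}, with scalar weights, is
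\begin{equation}\label{eq:cost}
J(u)=\sup_w\lim_{t\to\infty}\Big[E(x(t))+\int_0^t\big(l(x)+R_1u^2+R_2|y|^2-\gamma_0(|w|)\big)d\tau\Big].
\end{equation}
Here $E$ and $l$ must be positive definite and radially unbounded, and $w$ may depend on the state. With Lemma \ref{lem:converse} available, the upper bound follows from the usual completion of squares \cite{Glad,KL,LLY}.

\begin{theorem}\label{thm:upper}\rm
Let $V$ be a strict solution at level $\gamma$, and let $\beta\geq2$. The homogeneous controller
\[
\alpha_\beta=-\frac\beta4L_{G_1}V
\]
has the following properties.
\begin{itemize}
\item[(i)] It minimizes \eqref{eq:cost} with $E=V$, $R_1=R_2=1/\beta$, $\gamma_0(s)=\gamma^2s^2$ and a positive definite $l$ of degree $2m$.
\item[(ii)] The loop with $u=\lambda\alpha_\beta$ is input-to-state stable for every $\lambda\geq1/\beta$.
\item[(iii)] $g(\alpha_\beta)\leq\Phi(\beta)\gamma$.
\end{itemize}
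Consequently, every homogeneously stabilizable plant \eqref{eq:sys} satisfies \eqref{eq:main}, and $\gamma^*(\beta)=\gamma^*$ for $1<\beta\leq2$.
\end{theorem}

\noindent\textbf{Proof.}
Write $\sigma=L_{G_1}V$, and let $-a(x)$ be the left side of \eqref{eq:HJI}. The function $a$ is positive definite and has degree $2m$.

\textbf{(i)} Take $l=a+(1-\frac1\beta)|h|^2+\frac{\beta-2}8\sigma^2$ and $w^*=(L_{G_2}V)^T/(2\gamma^2)$. Expanding both sides verifies
\[
\dot V+l+\frac{u^2+|y|^2}{\beta}-\gamma^2|w|^2=\frac2\beta(u-\alpha_\beta)^2-\gamma^2|w-w^*|^2 .
\]
Thus the bracket in \eqref{eq:cost} is at most $V(x(0))$ when $u=\alpha_\beta$, and at least $V(x(0))$ when $w=w^*$.

\textbf{(ii)} For $u=\lambda\alpha_\beta$, Young's inequality gives
\begin{equation}\label{eq:Vdot}
\dot V\leq-a-|h|^2-\frac{\lambda\beta-1}4\sigma^2+\gamma^2|w|^2 .
\end{equation}
For $\lambda\geq1/\beta$, this implies the input-to-state Lyapunov inequality $\dot V\leq-a+\gamma^2|w|^2$.

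\textbf{(iii)} Put $\lambda=1$ in \eqref{eq:Vdot} and multiply by $\Phi(\beta)^2\geq1$. Since $\Phi(\beta)^2(\beta-1)\sigma^2/4=\alpha_\beta^2$, we obtain $\Phi(\beta)^2\dot V\leq\Phi(\beta)^2\gamma^2|w|^2-|y|^2$. Now apply \eqref{eq:diss}.

The last assertion follows from Lemma \ref{lem:converse}, the identity $\Phi(2)=1$ and the monotonicity of $\gamma^*(\beta)$.
\hfill$\blacksquare$

\medskip
Next we construct plants for which \eqref{eq:main} is nearly an equality. Write $x=(z,v)\in\R^2\times\R$, $z=\rho(\cos\varphi,\sin\varphi)$ and $z^\perp=(-z_2,z_1)$. Let
\[
p(s)=s\,\frac{s^2-1}{s^2+1},\qquad
\psi(x)=v\,\frac{v^2-|z|^2}{v^2+|z|^2}-z_1 ,
\]
so that $\psi=\rho\,(p(v/\rho)-\cos\varphi)$ for $z\neq0$. Fix a smooth even function $\chi:\R\to[0,1]$ that is positive exactly on $(-1,1)$ and has $\chi(0)=1$. For parameters $\delta,\mu,\kappa>0$, put $b(x)=\chi\big(\psi/(\delta|z|)\big)$, with $b=0$ when $z=0$. The plant is
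\begin{equation}\label{eq:plant}
\dot z=b(x)(z^\perp-\mu z)+w,\qquad \dot v=\kappa\psi(x)+u,\qquad y=(x,u).
\end{equation}
It has the form \eqref{eq:sys} with unit weights, $k=0$ and constant $G_1,G_2$. Its drift is smooth off the origin and globally Lipschitz.

The odd function $p$ is N-shaped, like the nullcline of a relaxation oscillator. It decreases on $[-s_0,s_0]$, where $s_0^2=\sqrt5-2$, and increases elsewhere. Put $p_0=p(-s_0)\approx0.30$, and define $s_1>s_0$ by $p(s_1)=p_0$. We shall use the areas
\[
H=\int_{-s_0}^{s_1}(p_0-p(s))\,ds,\qquad H_\delta=\int_{-s_0}^{s_1}(p_0-2\delta-p(s))_+\,ds .
\]
Without disturbance, $z$ rotates and decays near the surface $\psi=0$ and is frozen elsewhere. This surface has two folds. At each of them, the controller must carry $v$ to the other sheet against the drift $\kappa\psi$, as in Example \ref{ex:climb}.

\begin{theorem}\label{thm:sharp}\rm
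For every $\varepsilon\in(0,1)$, there are $\delta,\mu,\kappa>0$ with the following properties. The plant \eqref{eq:plant} is homogeneously stabilizable and has $\gamma^*>0$. If $\beta\geq2$ and $\alpha$ is any controller, homogeneous or not, such that $\lambda\alpha$ is stabilizing for all constants $\lambda\in(1/\beta,1]$, then
\[
g(\alpha)\geq(1-\varepsilon)\Phi(\beta)\gamma^* .
\]
Hence, for each $\beta\geq2$, the supremum of $\gamma^*(\beta)/\gamma^*$ over all homogeneously stabilizable plants \eqref{eq:sys} with $\gamma^*>0$ equals $\Phi(\beta)$.
\end{theorem}

\noindent\textbf{Proof.}
Since $H_\delta\to H$ as $\delta\to0$, we can fix $\eta>0$ and $0<\delta<1-p_0$ with
\begin{equation}\label{eq:choice}
H_\delta\geq(1-\varepsilon)^2(1+\eta)^3H .
\end{equation}

\emph{Step 1: Choose $\mu$ and $\kappa$, and bound $\gamma^*$ from above.}
The function
\[
M(\varphi)=\max\{s\sin\varphi:\ p(s)=\cos\varphi\}
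\]
is periodic, bounded and upper semicontinuous. Let $s_{\min}(c)$ and $s_{\max}(c)$ be the extreme roots of $p(s)=c$. They coincide for $|c|>p_0$. Substituting $c=\cos\varphi$ on $(0,\pi)$ and on $(\pi,2\pi)$ gives
\[
\int_0^{2\pi}M\,d\varphi=\int_{-p_0}^{p_0}(s_{\max}-s_{\min})\,dc=2H .
\]
For the last equality, let $s_{\rm mid}(c)$ be the middle root. Fubini's theorem gives $\int(s_{\max}-s_{\rm mid})\,dc=H$, and oddness of $p$ gives $\int(s_{\rm mid}-s_{\min})\,dc=H$.

Put $e=(1+\eta)H/\pi$, which exceeds the mean of $M$. As $M$ is a decreasing limit of continuous periodic functions, it has a continuous periodic majorant $\bar M$ with mean $\bar e\leq e$. Let $\Theta$ be a periodic primitive of $\bar e-\bar M$, and define
\[
W=\frac{v^2}2-\rho^2\ln\Big(1+\frac{v^2}{\rho^2}\Big)-z_1v+\rho^2\Theta(\varphi)+\frac e\mu\rho^2 .
\]
This function has degree two, extends to a $C^1$ function on $\R^3\setminus\{0\}$, and satisfies $W_v=\psi$. It equals $v^2/2$ when $z=0$. By Lemma \ref{lem:dom}, it is positive definite for small $\mu$.

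On the compact set $Z=\{\rho=1,\ \psi=0\}$, we have
\[
b=1,\qquad W_\varphi=v\sin\varphi+\Theta'(\varphi)\leq e,\qquad W_\varphi=O(1),\qquad W_\rho=\frac{2e}\mu+O(1)
\]
as $\mu\to0$. Hence the continuous function of degree two
\[
\Xi=b\,\nabla_zW\cdot(z^\perp-\mu z)+\frac{\mu^2}{4(1+\eta)e}|\nabla_zW|^2
\]
satisfies $\Xi\leq e-2e+e/(1+\eta)+O(\mu)$ on $Z$. Fix $\mu$ so small that $W$ is positive definite and $\Xi<0$ on $Z$. Since $\psi=v$ on the $v$-axis, $\Xi<0$ at every nonzero point where $\psi=0$.

Now take
\begin{equation}\label{eq:gamma}
V=4(1+\eta)\kappa W,\qquad \gamma^2=\frac{4(1+\eta)^2\kappa e}{\mu^2}=\frac{4(1+\eta)^3\kappa H}{\pi\mu^2}.
\end{equation}
The left side of \eqref{eq:HJI}, divided by $4(1+\eta)\kappa$, equals
\[
\Xi-\eta\kappa\psi^2+\frac{|x|^2}{4(1+\eta)\kappa}.
\]
The function $\Xi$ does not depend on $\kappa$. By Lemma \ref{lem:dom}, we can fix $\kappa$ so large that this expression is negative for $x\neq0$. Theorem \ref{thm:upper} with $\beta=2$ then shows that the plant is homogeneously stabilizable and that $\gamma^*\leq\gamma$. None of these choices depends on $\beta$.

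\emph{Step 2: The margin forces a large control.}
Let $\beta$ and $\alpha$ be as in the statement. The cones
\[
D_\pm=\{x\neq0:\ \pm\psi(x)\geq\delta|z|\}
\]
are disjoint, and their union is the set of nonzero points where $b=0$.

The cone $D_+$ is connected. Indeed, from a point of $D_+$ with $\rho=1$, we can turn $\varphi$ to $\pi$ without decreasing $\psi$. At $\varphi=\pi$, membership in $D_+$ means $p(v)\geq\delta-1$. This describes a half-line, because $\delta-1<-p_0$. Letting $v\to+\infty$ and rescaling joins the point to the positive $v$-axis, which lies in $D_+$.

Let $\lambda\in(1/\beta,1]$. On $D_+$, the undisturbed closed-loop field is $(0,0,\kappa\psi+\lambda\alpha)$. It has no zero there, so $\kappa\psi+\lambda\alpha$ has constant sign on $D_+$. The sign is negative, since otherwise a solution would move outward along the positive $v$-axis. Let $\lambda\downarrow1/\beta$, and argue in the same way on $D_-=-D_+$. We obtain
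\begin{equation}\label{eq:forced}
\alpha\leq-\beta\kappa|\psi|\ \text{ on }D_+,\qquad \alpha\geq\beta\kappa|\psi|\ \text{ on }D_- .
\end{equation}
In particular, under $u=\alpha(x)$, we have $\dot v<0$ on $D_+$ and $\dot v>0$ on $D_-$.

\emph{Step 3: A small disturbance sustains the rotation.}
Apply $u=\alpha(x)$ and $w=\mu b(x)z$, and take a solution with $\rho(0)=1$. Then
\[
\rho\equiv1,\qquad \dot\varphi=b,\qquad \dot v=\kappa\psi+\alpha,\qquad \psi=p(v)-\cos\varphi .
\]
By \eqref{eq:forced}, $v$ is bounded, so the solution exists for all $t\geq0$.

We claim that $\varphi\to\infty$. Otherwise $b(x(t))$ is integrable and uniformly continuous, so it tends to zero. The limit set of the solution is compact and connected, and therefore lies in $D_+$ or in $D_-$. Then $\dot v$ eventually has one sign and is bounded away from zero. This contradicts the boundedness of $v$.

Since $b^2\leq b=\dot\varphi$, the disturbance energy during any increase of $\varphi$ by $\pi$ satisfies
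\begin{equation}\label{eq:wenergy}
\int|w|^2dt\leq\pi\mu^2 .
\end{equation}

\emph{Step 4: Bound the control energy in a half-turn.}
Consider a half-turn during which $\cos\varphi$ increases from $-1$ to $1$. It contains times $t_1<t_2$ at which $\dot\varphi>0$ and
\[
\cos\varphi(t_1)<-p_0-\delta,\qquad \cos\varphi(t_2)>p_0+\delta .
\]
At both times $|\psi|<\delta$. Hence $p(v(t_1))<-p_0$ and $p(v(t_2))>p_0$, that is, $v(t_1)<-s_1$ and $v(t_2)>s_1$.

Let $t_0$ be the first time after $t_1$ with $v=-s_0$. Then $\dot v(t_0)\geq0$, so $x(t_0)\notin D_+$. This means that $\cos\varphi(t_0)>p_0-\delta$. Since $\cos\varphi$ does not decrease,
\[
-\psi>p_0-\delta-p(v)\quad\text{on }[t_0,t_2].
\]
At any time in this interval with $p_0-2\delta-p(v)>0$, the state therefore lies in $D_-$. There, \eqref{eq:forced} gives $\alpha=\theta\kappa|\psi|$ with $\theta\geq\beta$, and $\dot v=(\theta-1)\kappa|\psi|>0$. Thus $\alpha^2=\frac{\theta^2}{\theta-1}\kappa|\psi|\dot v$. The function $\theta^2/(\theta-1)$ increases on $[2,\infty)$, so
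\[
\alpha^2\geq\frac{\beta^2}{\beta-1}\,\kappa\,(p_0-2\delta-p(v))_+\,\dot v .
\]
At the remaining times in $[t_0,t_2]$, this inequality is trivial. Integrating it yields
\begin{equation}\label{eq:uenergy}
\int_{t_0}^{t_2}\alpha^2dt\geq4\Phi(\beta)^2\kappa H_\delta .
\end{equation}
The map $(x,u,w)\mapsto-(x,u,w)$ preserves \eqref{eq:plant} and \eqref{eq:forced}. Hence the same bound holds for the half-turns during which $\cos\varphi$ decreases.

Sum \eqref{eq:wenergy} and \eqref{eq:uenergy} over a growing number of half-turns. With \eqref{eq:gamma} and \eqref{eq:choice}, we obtain
\[
g(\alpha)^2\geq\frac{4\Phi(\beta)^2\kappa H_\delta}{\pi\mu^2}\geq(1-\varepsilon)^2\Phi(\beta)^2\gamma^2 .
\]
Since $\gamma\geq\gamma^*$, this is the required bound. It also gives $\gamma^*=\gamma^*(2)\geq(1-\varepsilon)\gamma>0$. The statement about the supremum now follows from \eqref{eq:main}.
\hfill$\blacksquare$

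\begin{remark}\rm
The lower bound uses only constant reductions of the gain. It does not assume that $\alpha$ is inverse optimal, or that one Lyapunov function works for all $\lambda$. It therefore applies to the controllers of \cite{LLY} and to every redesign of them by continuous static feedback. It does use the open set of controlled equilibria of \eqref{eq:plant}, and we make no claim about generic plants.
\end{remark}

The folds in \eqref{eq:plant} prevent a strong controller from holding $v$ near a continuous function of $z$ along which $z$ decays. When such a function exists, the price is bounded. The proof combines the homogeneous addition of an integrator \cite{CP} with a second storage function that bounds the control energy.

\begin{theorem}\label{thm:bounded}\rm
Suppose that \eqref{eq:sys} satisfies one of the following conditions.
\begin{itemize}
\item[(i)] $n\geq2$, $x=(z,v)\in\R^{n-1}\times\R$, $f=(f_1,f_2)$ and $G_1=(0,\dots,0,1)^T$. Moreover, there is a continuous function $\zeta(z)$ of degree $r_0$ such that $\dot z=f_1(z,\zeta(z))$ is asymptotically stable.
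\item[(ii)] $n=2$, $G_1$ is a nonzero constant vector, and the plant is homogeneously stabilizable.
\end{itemize}
Then $\sup_\beta\gamma^*(\beta)<\infty$.
\end{theorem}

\noindent\textbf{Proof.}
\textbf{(i)} The form of $G_1$ implies that $v$ has weight $r_0$. Lemma \ref{lem:rosier} gives a $C^1$ Lyapunov function $V_0(z)$ of degree $l>\max_ir_i$ for $\dot z=f_1(z,\zeta(z))$. Its decrease is strict on the unit sphere, so by approximation we may take $\zeta$ smooth off the origin.

Choose $N$ with $|\zeta(z)|\leq N\Gamma(z,0)$. Take a smooth compactly supported function $\chi_0$ that equals one on $[-N,N]$ and has $|\chi_0'|\leq1/(2N)$. Define
\[
s=v-\zeta(z)\,\chi_0\big(v/\Gamma(z,0)\big),\qquad \rho=\big(V_0+|s|^{l/r_0}\big)^{1/l},\qquad \alpha=-s\rho^k ,
\]
with $s=v$ when $z=0$. The function $s$ has degree $r_0$, is smooth off the origin, and satisfies $s_v\geq1/2$. It vanishes exactly where $v=\zeta(z)$. The function $\rho$ is a homogeneous norm that is $C^1$ off the origin, and
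\begin{equation}\label{eq:rho}
s\rho_v=\frac{\theta}{r_0}\,\rho s_v,\qquad \theta=\frac{|s|^{l/r_0}}{\rho^l}\in[0,1].
\end{equation}

Let $V=\rho^\nu$. By \eqref{eq:rho}, $L_{G_1}V\alpha<0$ wherever $s\neq0$. At nonzero points with $s=0$, we have $L_fV=\frac\nu l\rho^{\nu-l}\nabla V_0\cdot f_1<0$. Lemma \ref{lem:dom} and Young's inequality give $\kappa_0$ such that, under $u=\kappa\alpha$ with any $\kappa\geq\kappa_0$,
\[
\dot V\leq-c\Gamma^{2m}+c'|w|^2 ,
\]
where $c$ and $c'$ do not depend on $\kappa$. In particular, $\beta\kappa_0\alpha$ has gain margin $(1/\beta,\infty)$.

Next let $U=s^2\rho^k$, which also has degree $\nu$. By \eqref{eq:rho} and $k>-r_0$,
\[
\kappa L_{G_1}U\,u=-s_v\Big(2+\frac{k\theta}{r_0}\Big)u^2\leq-\frac{u^2}2 .
\]
For any vector field $X$, we have $\kappa L_XU=-u\,(2L_Xs+ksL_X\rho/\rho)$. The bracket has degree $m$ for $X=f$, and degree zero for a column of $G_2$. It is continuous off the origin and independent of $\kappa$. Hence
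\[
\kappa\dot U\leq-\frac{u^2}4+c''(\Gamma^{2m}+|w|^2),
\]
with $c''$ independent of $\kappa$. Add a large fixed multiple of $V$ to $4\kappa U$ and apply \eqref{eq:diss}. This bounds $g(\kappa\alpha)$ uniformly for $\kappa\geq\kappa_0$.

\textbf{(ii)} We use the known removal of an integrator in the plane \cite{DMK,CP}. The nonzero entries of $G_1$ belong to coordinates of weight $r_0$. A linear change of coordinates that respects the weights therefore gives $G_1=(0,1)^T$. Let $V$ be a Lyapunov function of degree $\nu$ for a homogeneous stable closed loop, and let $v_\pm$ minimize $V(\pm1,\cdot)$. At $(\pm1,v_\pm)$ we have $V_v=0$, and hence $V_zf_1<0$. Euler's identity gives $r_1zV_z=\nu V>0$ there, so $zf_1<0$. Thus (i) holds with $\zeta(z)=v_\pm|z|^{r_0/r_1}$ for $\pm z\geq0$.
\hfill$\blacksquare$

\begin{remark}\rm
By part (ii), three is the least dimension in which Theorem \ref{thm:sharp} can hold with a constant control vector. Part (ii) also covers the design example in \cite[Example 4]{LLY}. For that plant, suitable controllers achieve every margin with one bound on the $L_2$ gain.
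\end{remark}

Theorem \ref{thm:bounded} does not compare its bound with $\gamma^*$. For linear plants, a comparison is possible that depends only on the order. Consider
\begin{equation}\label{eq:linear}
\dot x=Ax+Bu+Gw,\qquad y=(Cx,u),\qquad x\in\R^n,\quad u\in\R,
\end{equation}
with $(A,B)$ stabilizable. Define $\gamma^*_\lin$ and $\gamma^*_\lin(\beta)$ as before, using only controllers $u=-Kx$.

\begin{theorem}\label{thm:linear}\rm
The following statements hold.
\begin{itemize}
\item[(i)] Every plant \eqref{eq:linear} satisfies $\gamma^*_\lin(\beta)\leq(2n+1)\gamma^*_\lin$ for all $\beta>1$.
\item[(ii)] For every $n$, there is a plant \eqref{eq:linear} with $\gamma^*_\lin\leq2\sqrt2$ and $\gamma^*_\lin(\beta)\geq n/10$ for all sufficiently large $\beta$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof.}
For symmetric $Q$ and real $\theta$, put
\[
\mathcal R(Q,\theta)=AQ+QA^T-BB^T+QC^TCQ+\theta GG^T .
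\]
This map is jointly convex in the semidefinite order. By Lemma \ref{lem:lin}(i), $u=-Kx$ is stabilizing with gain less than $\gamma$ if and only if some $Q>0$ satisfies
\begin{equation}\label{eq:BRL}
\mathcal R(Q,\gamma^{-2})+(QK^T-B)(QK^T-B)^T<0 .
\end{equation}

\textbf{(i)} Let $\gamma>\gamma^*_\lin$, and choose $Q>0$ with $\mathcal R(Q,\gamma^{-2})<0$. We may append small rows to $C$ so that it has full column rank. This preserves the strict inequality and can only increase all gains. The matrix $Y$ of Lemma \ref{lem:lin}(ii) satisfies $\mathcal R(-Y,0)=0$. Put
\[
S=Q+Y,\qquad Q_t=tQ-(1-t)Y=tS-Y,\qquad t_*=\lambda_{\max}(S^{-1}Y)\in[0,1).
\]
Then $Q_t>0$ for $t>t_*$, while $Q_{t_*}$ is singular. Convexity gives
\begin{equation}\label{eq:convex}
\mathcal R(Q_t,t\gamma^{-2})\leq t\,\mathcal R(Q,\gamma^{-2}),\qquad 0\leq t\leq1 .
\end{equation}
We show that either a high-gain controller or the zero controller does the job.

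\emph{Case 1: $\sqrt{t_*}\geq1/(2n+1)$.}
For $t\in(t_*,1]$, let $K_t=B^TQ_t^{-1}$. By \eqref{eq:BRL} and \eqref{eq:convex}, its gain is less than $\gamma/\sqrt t\leq(2n+1)\gamma$. Moreover, for some $c>0$,
\begin{equation}\label{eq:uniform}
AQ_t+Q_tA^T\leq BB^T-cI,\qquad t_*\leq t\leq1 .
\end{equation}
A unit vector $\xi\in\ker Q_{t_*}$ therefore has $(B^T\xi)^2\geq c$. By the Cauchy--Schwarz inequality,
\[
K_tB=B^TQ_t^{-1}B\geq\frac{(B^T\xi)^2}{\xi^TQ_t\xi}\to\infty\qquad\text{as }t\downarrow t_* .
\]
Let $\tilde Q_t=Q_t+BB^T>0$. By \eqref{eq:uniform} and Young's inequality, $A\tilde Q_t+\tilde Q_tA^T<NBB^T$ with $N$ independent of $t$. Since $K_t\tilde Q_t=(1+K_tB)B^T$, we get
\[
(A-\lambda BK_t)\tilde Q_t+\tilde Q_t(A-\lambda BK_t)^T<\big(N-2\lambda(1+K_tB)\big)BB^T .
\]
Given $\beta$, take $t$ close enough to $t_*$. Then $A-\lambda BK_t$ is Hurwitz for all $\lambda>1/\beta$.

\emph{Case 2: $\sqrt{t_*}<1/(2n+1)$.}
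The Hurwitz matrix $A_Y=A-YC^TC$ satisfies
\begin{align*}
A_YY+YA_Y^T+YC^TCY&=-BB^T,\\
A_YS+SA_Y^T+SC^TCS&=\mathcal R(Q,0)<-\gamma^{-2}GG^T .
\end{align*}
The first line shows that the controllability Gramian of $(A_Y,YC^T)$ is at most $Y$. The second shows that the observability Gramian of $(C,A_Y)$ is at most $S^{-1}$, and that $\|C(sI-A_Y)^{-1}G\|_\infty<\gamma$. Thus the Hankel singular values of $T(s)=C(sI-A_Y)^{-1}YC^T$ are at most $\sqrt{t_*}$. Lemma \ref{lem:lin}(iii) gives $\|T\|_\infty<2n/(2n+1)$.

Since $\det(sI-A)=\det(sI-A_Y)\det(I-T(s))$, the matrix $A$ is Hurwitz. Also,
\[
\|C(sI-A)^{-1}G\|_\infty=\|(I-T)^{-1}C(sI-A_Y)^{-1}G\|_\infty\leq(2n+1)\gamma .
\]
Hence $u=0$ has every gain margin and gain at most $(2n+1)\gamma$. Letting $\gamma\downarrow\gamma^*_\lin$ proves (i).

\textbf{(ii)} Take
\[
\Lambda=\operatorname{diag}(4,4^2,\dots,4^n),\qquad B_i=2^i\sqrt{2/n},\qquad A=-\Lambda+BB^T,\qquad C=B^T .
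\]
The pair $(\Lambda,B)$ is controllable, so the solution $X$ of $\Lambda X+X\Lambda=BB^T$ is positive definite. Its entries are $X_{ij}=\frac2n(2^{i-j}+2^{j-i})^{-1}$. The row sums are at most $5/n$, so $X\leq\frac5nI$. Put $G=X^{-1}B$. Then $\Lambda X^{-1}+X^{-1}\Lambda=GG^T$.

The controller $u=-B^Tx$ gives $\dot x=-\Lambda x+Gw$ and $|y|^2=2(B^Tx)^2$. Along this loop,
\[
4\frac d{dt}x^TXx=-4(B^Tx)^2+8(B^Tx)w\leq8w^2-|y|^2 .
\]
Thus $\gamma^*_\lin\leq2\sqrt2$.

Now let $K$ be stabilizing with gain less than $\gamma=n/10$, and take $Q$ from \eqref{eq:BRL}. For this plant,
\[
\mathcal R(Q,\gamma^{-2})=-\Lambda Q-Q\Lambda+(Q+I)BB^T(Q+I)-2BB^T+\gamma^{-2}GG^T .
\]
Hence $\Lambda Q+Q\Lambda\geq\gamma^{-2}GG^T-2BB^T$. Monotonicity of the Lyapunov equation gives
\[
Q\geq\gamma^{-2}X^{-1}-2X\geq\frac{10}nI .
\]
So $P=Q^{-1}$ has $|P|\leq n/10$. Inequality \eqref{eq:BRL} implies $K^TK\leq-(A-BK)^TP-P(A-BK)$, and therefore
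\[
|K|^2\leq\frac n5\big(|A|+|B||K|\big).
\]
All such $K$ thus lie in a bounded set.

Finally, $A$ is symmetric, and $x=\Lambda^{-1}B$ gives $x^TAx=-2+4>0$. So $A$ has a positive eigenvalue. For all large $\beta$, the matrix $A-\frac2\beta BK$ is then unstable for every $K$ in the bounded set. No such $K$ has margin $(1/\beta,\infty)$, which proves (ii).
\hfill$\blacksquare$

\begin{remark}\rm
The constant $2n+1$ also appears in the comparison of peak and root-mean-square gains by Boyd and Doyle \cite{BD}, where it likewise comes from a sum of Hankel singular values. Theorem \ref{thm:sharp} shows that no bound in terms of $n$ alone survives the passage from linear plants to homogeneous plants of degree zero, already for $n=3$.
\end{remark}

\section{Conclusion}

For single-input homogeneously stabilizable plants under continuous homogeneous static feedback, the worst price of the gain margin $(1/\beta,\infty)$, $\beta\geq2$, is exactly $\beta/(2\sqrt{\beta-1})$. Inverse optimal controllers with constant weights meet this bound up to an arbitrarily small loss. On suitable three-state plants, no continuous static controller does appreciably better. The price is bounded when the control enters through an integrator added to a homogeneously stabilizable system. For linear plants under linear feedback, its worst value is of order $n$. We have not determined which intermediate growth rates of $\gamma^*(\beta)$ occur, how much dynamic feedback can save, or whether nonlinear feedback can remove the dependence on $n$ for linear plants.

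\end{document}
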